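\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\title{A Sampling Kaczmarz-Motzkin Method with Nearly Optimal Entry Complexity for Semi-Random Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse sampling Kaczmarz-Motzkin method saves iterations by inspecting many rows before it projects onto one. We determine how much of the matrix has to be read when the informative rows are rare. Consider a noiseless $m\times n$ system with entries in $[-1,1]$ and an $s$-sparse solution. An unknown fraction $1/\beta$ of the rows satisfies a small-ball condition, as $Cs\log n$ random sign rows do, and the other rows are arbitrary. We give a variant of the method that recovers the solution from $\tO(ns+\beta s^{3/2})$ entries, where $\tO$ hides logarithms and powers of the small-ball constant. For $\log^2n\le s\le cn$ we prove that this is optimal among all algorithms, up to logarithmic factors. When $m$ is of order $\beta s\log n$, the method reads $\tO(s)$ full rows and on average $\tO(\sqrt s)$ entries of each other row, although a single residual takes $s$ entries to evaluate. The bound counts entries read; the computation is exponential in $s$.
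\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{Kac} solves a linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb R^{m\times n},
\end{equation}
by projecting onto one equation $\ip{a_i}{x}=b_i$ at a time. Strohmer and Vershynin \cite{SV} proved linear convergence for randomly chosen rows. Replacing orthogonal projections by Bregman projections gives the sparse Kaczmarz method \cite{LWSM,SL}. Yuan, Zhang and Wang \cite{YZW} combined it with the sampling Kaczmarz-Motzkin rule \cite{DHN,HM}, which draws several rows and uses the one with the largest residual. For later variants, see \cite{YZWZ,ZZWZ}.

Greedy selection has a price. On the real matrices tested in \cite{YZW}, it divides the number of iterations by roughly three to seven. Yet in four cases out of five the CPU time falls by less than a quarter, or rises. Evaluating a residual takes $n$ entries of a row, or $s$ entries if the iterate is $s$-sparse. It is natural to ask whether this price is necessary: how many entries must be read to find the rows that matter?

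We study this question in a semi-random model. The entries of $A$ are bounded, an unknown set $G$ of at least $m/\beta$ rows is a good sensing matrix, and an adversary supplies the other rows. All equations hold at the $s$-sparse solution $\hat x$. Thus $\beta$ is the sample size at which a greedy rule begins to see good rows.

The closest earlier work is by Kelner, Li, Liu, Sidford and Tian \cite{KLLST}. They assume that $G$ is a bounded restricted isometry and recover $\hat x$ in nearly linear time, which is $\tO(mn)$ when $|G|$ is close to $s$. Randomized methods for matrix games and $\ell_1$ problems \cite{GK,CHW,JKN} read a row and a column per iteration, so $s$ iterations of them cost $s(m+n)$ entries. Learning from a few entries per example is studied in \cite{CSS}.

We show that the answer lies polynomially below both bounds for tall systems. If $G$ satisfies the small-ball condition of Definition~\ref{def}, then
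\begin{equation}\label{answer}
\tO\big(ns+\beta s^{3/2}\big)
\end{equation}
entries suffice (Theorem~\ref{upper}). For $\log^2n\le s\le cn$, both terms are necessary up to logarithms (Theorem~\ref{lower}). The cost of selection, which is the second term, depends on $n$ only through logarithms. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\caption{Entries read when $\Theta(s\log n)$ random rows are hidden among $m$ bounded rows, so that $m=\Theta(\beta s\log n)$. The last line assumes $\log^2n\le s\le cn$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & Entries read & Computation\\ \hline
Kelner et al.\ \cite{KLLST} & $\tO(mn)$ & nearly linear\\ \hline
Selection by exact sparse residuals (Remark~\ref{rem}) & $\tO(ns+ms)$ & exponential\\ \hline
Theorem~\ref{upper} & $\tO(ns+m\sqrt s)$ & exponential\\ \hline
Any algorithm (Theorem~\ref{lower}) & $\widetilde\Omega(ns+m\sqrt s)$ & unrestricted\\ \hline
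\end{tabular}
\end{table}

Our method keeps a distribution on sparse candidates in place of a single iterate. It scores a row by the \emph{variance} of its residual over the candidates. Suppose that about $e^t$ essentially different candidates remain. We show that this variance, after a suitable conditioning, can be tested from $\tO(s^{3/2}/t)$ entries, even if the supports of the candidates are unrelated. About $t$ useful rows are then still needed, and each is found among about $\beta$ rows. The product $\beta s^{3/2}$ does not depend on $t$.

The ingredients have known origins. The projection step is the halving algorithm \cite{Lit}. Sampling coordinates of a sparse vector is Maurey's method \cite{Pis}. Conditioning to remove correlations is the pinning argument of \cite{RT,BH}. One of our hard instances uses the Forrelation distribution of Aaronson and Ambainis \cite{AA}. To our knowledge, the row test built from these ideas and the complexity \eqref{answer} are new. Unlike \cite{KLLST}, we do not obtain an efficient algorithm, we do not treat noise, and we do not cover every bounded restricted isometry.

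Section 2 gives the model and two tools. Section 3 describes the method, and Section 4 proves the upper bound. Section 5 proves the lower bound, and Section 6 concludes.

\section{Preliminaries}

\subsection{Basic notions}

Logarithms are natural, $B(y,r)$ is the closed Euclidean ball, and $c,C$ denote positive absolute constants.

\begin{definition}\label{def}
Let $\beta\ge1$ and $0<\kappa\le1$. The system \eqref{sys} is an \emph{$(s,\beta,\kappa)$-system} if the following hold.
\begin{enumerate}
\item $A\in[-1,1]^{m\times n}$, and $b=A\hat x$ for an $s$-sparse $\hat x$ with $\|\hat x\|_2\le1$.
\item There is a set $G\subset[m]$ with $|G|\ge m/\beta$ such that, for every $2s$-sparse $v$,
\begin{equation}\label{sb}
\#\{i\in G:\ |\ip{a_i}{v}|\ge\kappa\|v\|_2\}\ge|G|/8 .
\end{equation}
\end{enumerate}
\end{definition}

An algorithm is given $b,s,\beta,\kappa$ and an accuracy $\epsilon\in(0,1/2)$, but not $G$. It reads entries of $A$ adaptively, and we count these reads. The rows outside $G$ may depend on $\hat x$ and on the rows in $G$.

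\begin{remark}\label{random}
Condition \eqref{sb} is the usual small-ball property \cite{LM}. If $a$ has independent random sign or standard normal entries, the Paley--Zygmund inequality gives $\Prob(|\ip av|\ge\|v\|_2/2)\ge3/16$. As $v$ ranges over the $2s$-sparse vectors, these events form a class of VC dimension $O(s\log(en/s))$. Hence $Cs\log(en/s)$ or more independent rows satisfy \eqref{sb} with $\kappa=1/2$, with probability at least $0.99$. Gaussian rows must then be scaled into $[-1,1]$, which changes $\kappa$ by a logarithmic factor.
\end{remark}

With a sufficiently large absolute constant $C_0$, put
\begin{equation}\label{par}
\Lambda=\Big\lceil\log\frac{C_0n\beta}{\kappa\epsilon}\Big\rceil,\quad
J=11\Lambda^2,\quad p=\frac1{64J},\quad
\delta_0=e^{-7\Lambda^2},\quad t_0=8s\Lambda^2 .
\end{equation}
We use freely that $\Lambda$ is large and that $e^{\Lambda}\ge C_0n\beta/(\kappa\epsilon)$. The symbols $\tO$ and $\widetilde\Omega$ hide fixed powers of $\Lambda$ and $1/\kappa$.

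\subsection{Bregman projection}

The Bregman distance of the negative entropy is the Kullback--Leibler divergence $\KL$. Let $\mu$ be uniform on a finite set $\mathcal A\subset\mathbb R^n$, and let $\eta>0$. The Bregman projection of $\mu$ onto the distributions supported in the slab $|\ip{a_i}x-b_i|\le\eta$ is uniform on the points of $\mathcal A$ in that slab. It deletes the fraction
\[
\cut(i)=\mu\{x:\ |\ip{a_i}x-b_i|>\eta\}
\]
of $\mathcal A$. We allow it to delete all of $\mathcal A$.

\begin{lemma}\label{halving}
(i) If initially $|\mathcal A|\le e^t$ and points are only deleted, then at most $1+t/\theta$ deletions remove a fraction $\theta$ or more of the current nonempty set.

(ii) If $X$ and $X'$ both have law $\mu$, then $\Prob(|\ip{a_i}{X-X'}|>2\eta)\le2\,\cut(i)$.
\end{lemma}

\begin{proof}
Before the $k$th such deletion we have $1\le|\mathcal A|\le e^{t-(k-1)\theta}$, which gives (i). The event in (ii) forces $X$ or $X'$ to lie outside the slab.
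\end{proof}

\subsection{Sampling a quadratic form}

The next lemma shows that the covariance form of a nearly independent pair can be estimated from few coordinates.

\begin{lemma}\label{quad}
Let $\Omega$ be finite, and let $Q$ be a symmetric probability distribution on $\Omega^2$ with marginal $\pi$. Suppose that $D=Q-\pi\pi^\top$ is positive semidefinite and that $\KL(Q\|\pi\otimes\pi)\le\alpha$, where $0<\alpha\le1$. For every integer $k\ge1$ there is an estimator $Z$ that reads at most $4k$ coordinates of any $a\in[-1,1]^\Omega$ and satisfies
\[
\E Z=\phi:=a^\top Da,\qquad
\operatorname{Var}Z\le C\Big(\frac{\alpha}{k^2}+\frac{\alpha^2}{k}+\frac{\sqrt\alpha\,\phi}{k}\Big).
\]
\end{lemma}

\begin{proof}
Discard the points where $\pi$ vanishes. Let $D_2$ equal $D$ where $Q(\omega,\omega')>2\pi(\omega)\pi(\omega')$ and $0$ elsewhere, and let $D_1=D-D_2$. The entries of $D_2$ are nonnegative. The function $y\log y-y+1$ is at least $(y-1)^2/3$ on $[0,2]$ and at least $(y-1)/3$ on $[2,\infty)$. Therefore
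\begin{equation}\label{split}
\sum_{\omega,\omega'}\frac{D_1(\omega,\omega')^2}{\pi(\omega)\pi(\omega')}\le3\alpha,
\qquad M:=\sum_{\omega,\omega'}D_2(\omega,\omega')\le3\alpha .
\end{equation}
Draw $k$ pairs from $D_2/M$, and let $Z_2$ be the average of $Ma(\omega)a(\omega')$ over them. If $M=0$, put $Z_2=0$. Then $\E Z_2=a^\top D_2a$ and $\operatorname{Var}Z_2\le9\alpha^2/k$.

For $D_1$, let $\sigma$ be the vector of row sums of $D_2$. Put $w=\pi+\sigma/\alpha$, $W=\operatorname{diag}(w)$ and $\bar w=w/\|w\|_1$, and note that $\|w\|_1\le4$. Draw $\omega_1,\dots,\omega_k,\omega_1',\dots,\omega_k'$ independently from $\bar w$, and set
\[
Z_1=\frac1{k^2}\sum_{j,l=1}^kK(\omega_j,\omega'_l),\qquad
K(\omega,\omega')=\frac{a(\omega)a(\omega')D_1(\omega,\omega')}{\bar w(\omega)\bar w(\omega')}.
\]
Then $\E Z_1=a^\top D_1a$. Two summands are independent unless they share a sample, so
\[
\operatorname{Var}Z_1\le\frac{\E K^2}{k^2}+\frac2k\,\E\big(\E[K\mid\omega]^2\big)
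\le\frac{48\alpha}{k^2}+\frac8k\|W^{-1/2}D_1a\|_2^2 .
\]
We bound the last norm through $D_1=D-D_2$. Since $|D_2a|\le\sigma\le\alpha w$ coordinatewise,
\[
\|W^{-1/2}D_2a\|_2^2\le\alpha\|\sigma\|_1\le3\alpha^2 .
\]
By \eqref{split}, the matrix $W^{-1/2}D_1W^{-1/2}$ has Frobenius norm at most $\sqrt{3\alpha}$. Moreover, $|y^\top D_2y|\le\sum_\omega\sigma(\omega)y(\omega)^2\le\alpha\,y^\top Wy$ for all $y$. As $D$ is positive semidefinite, it follows that
\[
\|W^{-1/2}Da\|_2^2\le\|W^{-1/2}DW^{-1/2}\|\,\phi\le(\sqrt{3\alpha}+\alpha)\phi .
\]
Take $Z=Z_1+Z_2$, with the two parts independent.
\end{proof}

\section{Pinned sampling Kaczmarz-Motzkin method}

The method runs in phases. A phase starts with a list $\mathcal C$ of at most $e^t$ candidates, which are $s$-sparse points of the unit ball. One of them lies within distance $\delta$ of $\hat x$. The phase halves $t$ and enlarges $\delta$. Within a phase we put
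\begin{equation}\label{eta}
\eta=\sqrt{2s}\,\delta,\qquad\Delta=e^{2\Lambda}\delta,\qquad\text{so that}\quad\kappa\Delta/4>2\eta .
\end{equation}
Let $\mu$ be uniform on the set $\mathcal A\subset\mathcal C$ of active candidates. We call $\mu$ \emph{spread} if
\[
\mu(B(y,\Delta))\le e^{-t/4}\qquad\text{for every }y\in\mathcal A .
\]
If $\mu$ is not spread, a heavy ball is set aside for the next phase. Otherwise an iteration has two steps.

\medskip\noindent
Step 1. Draw a row uniformly at random, and test a few of its entries to see whether it is likely to delete many candidates.

\smallskip\noindent
Step 2. If the row is accepted, read it in full and apply the Bregman projection.

\medskip\noindent
The greedy choice is thus made by a threshold on a score, rather than by a maximum over a batch.

\begin{algorithm}[ht]
\caption{The pinned sampling Kaczmarz-Motzkin method}\label{alg}
\begin{algorithmic}[1]
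\STATE Set $t=t_0$ and $\delta=\delta_0$. Let $\mathcal C$ be a $\delta_0$-net of the $s$-sparse points of the unit ball, consisting of at most $\binom ns(3/\delta_0)^s$ such points.
\WHILE{$t\ge10$}
\STATE Set $\mathcal A=\mathcal C$ and $\mathcal C'=\emptyset$, and define $\eta,\Delta$ by \eqref{eta}.
\WHILE{$\mathcal A\ne\emptyset$}
\IF{some $y\in\mathcal A$ has $|\mathcal A\cap B(y,\Delta)|>e^{-t/4}|\mathcal A|$}
\STATE Add $y$ to $\mathcal C'$ and delete $B(y,\Delta)$ from $\mathcal A$.
\ELSE
\STATE Draw $i\in[m]$ uniformly and apply the test of Lemma~\ref{test}.
\STATE If it accepts, read $a_i$ and delete all $x$ with $|\ip{a_i}x-b_i|>\eta$ from $\mathcal A$.
\ENDIF
\ENDWHILE
\STATE Set $\mathcal C=\mathcal C'$, $t=t/2$ and $\delta=2\Delta$.
\ENDWHILE
\STATE Draw $\lceil8\beta\Lambda\rceil$ rows independently and uniformly. Output an $x\in\mathcal C$ whose residuals on all of them are at most $\sqrt{2s}\,\delta$ in absolute value.
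\end{algorithmic}
\end{algorithm}

In the rest of this section, $\mu$ is spread, $10\le t\le t_0$ and $\delta\ge\delta_0$. In particular $\Delta<2$.

\subsection{Pinning procedure}

Assume that $t>\Lambda^8$, and put
\[
h=\lfloor t/\Lambda^4\rfloor,\qquad\alpha=4J\Lambda/h\le1,\qquad\Omega=\{0,\pm1,\dots,\pm n\}.
\]
A row $a$ is identified with the function on $\Omega$ given by $a(\pm j)=\pm a_j$ and $a(0)=0$.

The following experiment reads no entry of $A$. Draw $X\sim\mu$, and reveal information about it in rounds. Let $\mathcal F_l$ be everything revealed in the first $l$ rounds, and let $\mu_l$ be the law of $X$ given $\mathcal F_l$, with $\mu_0=\mu$. Round $l$ proceeds as follows.
\begin{enumerate}
\item Draw a center $c_l\sim\mu_{l-1}$, independently of $X$ given $\mathcal F_{l-1}$. Draw an independent uniform $u_l\in\{h,\dots,2h-1\}$. Reveal both.
\item Reveal the least power of two $r_l$ with $r_l\ge\max\{\|X-c_l\|_2,\Delta\}$.
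\item Define a probability vector $q_l$ on $\Omega$ by
\[
q_l(\pm j)=\frac{\max\{\pm(X-c_l)_j,0\}}{\sqrt{2s}\,r_l},
\]
with the remaining mass at $0$. Reveal $u_l$ independent samples from $q_l$.
\end{enumerate}
The vector $q_l$ is well defined because $X-c_l$ is $2s$-sparse. It satisfies
\begin{equation}\label{maurey}
\ip a{X-c_l}=\sqrt{2s}\,r_l\sum_\omega a(\omega)q_l(\omega).
\end{equation}

Now choose an independent uniform $\ell\in\{1,\dots,J\}$. Let $\mathcal F$ consist of $\ell$ and $\mathcal F_\ell$, and write
\[
r=r_\ell,\quad q=q_\ell,\quad X'=c_{\ell+1},\quad
\pi=\E[q\mid\mathcal F],\quad Q=\E[qq^\top\mid\mathcal F].
\]
Given $\mathcal F$, the points $X$ and $X'$ are independent and identically distributed. The matrix $D=Q-\pi\pi^\top$ is a covariance matrix, so it is positive semidefinite. The next lemma says that pinning removes the correlations between samples while leaving the candidates far apart.

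\begin{lemma}\label{pin}
With probability at least $1/(4J)$, both $\|X-X'\|_2\ge r/4$ and $\KL(Q\|\pi\otimes\pi)\le\alpha$.
\end{lemma}

\begin{proof}
Since $2^{1-J}\le\delta_0<\Delta$, the radius $r_l$ takes at most $J$ values. Given $c_l$ and $u_l$, steps 2 and 3 therefore have at most $J(2n+1)^{2h}\le e^{3h\Lambda}$ outcomes. Let $z_l$ be the probability of the observed outcome given $\mathcal F_{l-1},c_l,u_l$. Then
\[
\E[1/z_l\mid\mathcal F_{l-1},c_l,u_l]\le e^{3h\Lambda},
\]
and Bayes' rule gives $\mu_l\le\mu_{l-1}/z_l$ pointwise. Put $d_l=\|X-c_l\|_2$. As $\mu$ is spread, for $0\le l\le J$ we obtain
\[
\Prob(d_{l+1}\le\Delta)=\E\,\mu_l(B(c_{l+1},\Delta))\le e^{-t/4}e^{3h\Lambda J}\le e^{-t/8}.
\]
With probability at least $1/2$, all of $d_1,\dots,d_{J+1}$ thus lie in $(\Delta,2]$. They cannot then halve $J$ times in a row, so some $l\le J$ has $d_{l+1}\ge d_l/2\ge r_l/4$. Hence $\Prob(\|X-X'\|_2\ge r/4)\ge1/(2J)$.

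Next fix $l$, and condition on $\mathcal F_{l-1},c_l,r_l$. Extend the samples of round $l$ to an infinite exchangeable sequence $\omega_1,\omega_2,\dots$. Let $H_u$ be the conditional Shannon entropy of $\omega_{u+1}$ given $\omega_1,\dots,\omega_u$. When $\ell=l$ and $u_l=u$, the distribution $Q$ is the law of $(\omega_{u+1},\omega_{u+2})$ given the first $u$ samples. The mean of $\KL(Q\|\pi\otimes\pi)$ is then the mutual information
\[
I(\omega_{u+1};\omega_{u+2}\mid\omega_1,\dots,\omega_u)=H_u-H_{u+1}.
\]
The average over $u$ telescopes to at most $\log(2n+1)/h\le\Lambda/h$. By Markov's inequality, the divergence exceeds $\alpha$ with probability at most $1/(4J)$.
\end{proof}

\subsection{Sampling rule}

The test must accept many good rows. It must also reject rows that delete almost nothing, because every accepted row costs $n$ reads.

\begin{lemma}\label{test}
For an $(s,\beta,\kappa)$-system and a spread $\mu$, there are a number $\theta=\widetilde\Omega(t/s)$, depending only on $t$ and the parameters, and a randomized test that reads $\tO(s^{3/2}/t)$ entries of a given row, with the following properties.
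\begin{enumerate}
\item[(a)] At least $p|G|$ rows $i$ have $\cut(i)\ge p/2$ and are accepted with probability at least $1/2$.
\item[(b)] Every row with $\cut(i)\le\theta$ is accepted with probability at most $e^{-\Lambda^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct a \emph{trial} that reads $\tO(s^{3/2}/t)$ entries. It will succeed with probability at least $p/4$ on the rows in (a), and at most $p/16$ on the rows in (b). The test runs $N=48\Lambda^2/p$ independent trials and accepts if at least $pN/8$ succeed. Chernoff's bounds then give the lemma.

\medskip\noindent\textbf{Direct trial.}
Suppose that $t\le\max\{\sqrt s,\Lambda^8\}$. Draw $x\sim\mu$, read $a_i$ on the support of $x$, and succeed if $|\ip{a_i}x-b_i|>\eta$. This takes at most $s=\tO(s^{3/2}/t)$ reads and succeeds with probability $\cut(i)$. So we can take $\theta=p/16$.

Two independent points from $\mu$ are more than $\Delta$ apart with probability at least $1/2$. By \eqref{sb}, \eqref{eta} and Lemma~\ref{halving}(ii), the average of $\cut(i)$ over $G$ is at least $1/32$. Hence at least $|G|/64$ rows have $\cut(i)\ge1/64\ge p$.

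\medskip\noindent\textbf{Pinned trial.}
Suppose that $t>\max\{\sqrt s,\Lambda^8\}$. Run the pinning procedure, and fail if $\KL(Q\|\pi\otimes\pi)>\alpha$. Otherwise estimate $\phi=a_i^\top Da_i$ by Lemma~\ref{quad}, with
\[
\phi_0=\frac{p\kappa^2}{128s},\qquad
k=\Big\lceil\frac Cp\Big(\frac{\sqrt\alpha}{\phi_0}+\frac{\alpha^2}{\phi_0^2}\Big)\Big\rceil ,
\]
and succeed if $Z\ge\phi_0/2$. Since $\alpha=\tO(1/t)$ and $\sqrt s<t\le t_0$,
\[
k=\tO\big(s/\sqrt t+s^2/t^2\big)=\tO(s^{3/2}/t).
\]
Condition on an outcome of $\mathcal F$ with divergence at most $\alpha$. For large $C$, Chebyshev's inequality shows that the trial fails with probability at most $p/32$ if $\phi\ge\phi_0$. It also shows that the trial succeeds with probability at most $p/32$ if $\phi\le\phi_0/4$.

Put $U=\ip{a_i}{X-X'}/r$. By \eqref{maurey},
\begin{equation}\label{U}
\E[U^2\mid\mathcal F]=4s\phi,\qquad U^2\le8s .
\end{equation}

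\emph{Rows in (a).} Let $p_i$ be the probability that $|U|\ge\kappa/4$ and the divergence is at most $\alpha$. By Lemma~\ref{pin} and \eqref{sb}, the average of $p_i$ over $G$ is at least $1/(32J)=2p$. So at least $p|G|$ rows have $p_i\ge p$. Fix such a row. Since $r\ge\Delta$, Lemma~\ref{halving}(ii) and \eqref{eta} give $\cut(i)\ge p/2$. By \eqref{U},
\[
\Prob(|U|\ge\kappa/4,\ \phi<\phi_0)\le64s\phi_0/\kappa^2=p/2 .
\]
With probability at least $p/2$, therefore, $\phi\ge\phi_0$ and the divergence is at most $\alpha$. The trial succeeds with probability at least $p/4$.

\emph{Rows in (b).} A large variance might come from a few candidates with very large residuals. The pinned samples limit this effect. Let $Y$ be the difference between $\sum_\omega a_i(\omega)q(\omega)$ and the average of $a_i$ over the samples of round $\ell$. Define $Y'$ in the same way from $X'$, with the same center, radius and samples. Then $U=\sqrt{2s}\,(Y-Y')$. The variables $Y$ and $Y'$ have the same law, because $(X,\mathcal F)$ and $(X',\mathcal F)$ do. Hoeffding's inequality gives $\Prob(Y^2>8\Lambda/h)\le2e^{-4\Lambda}$, and so
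\[
\Prob(U^2>64s\Lambda/h)\le4e^{-4\Lambda}.
\]
By Lemma~\ref{halving}(ii), we also have $U^2\le(2\eta/\Delta)^2=8se^{-4\Lambda}$ outside an event of probability at most $2\,\cut(i)$. Together with $U^2\le8s$, this yields
\[
\E U^2\le40se^{-4\Lambda}+128\,\frac{s\Lambda}{h}\,\cut(i).
\]
Take $\theta=2^{-20}p^2\kappa^2h/(s\Lambda)=\widetilde\Omega(t/s)$. If $\cut(i)\le\theta$, each term on the right is at most $2^{-13}p^2\kappa^2$. Markov's inequality and \eqref{U} then give
\[
\Prob(\phi>\phi_0/4)\le\frac{\E U^2}{s\phi_0}\le\frac p{32}.
\]
The trial thus succeeds with probability at most $p/16$.
\end{proof}

\section{Proof of the upper bound}

\begin{theorem}[Upper bound]\label{upper}
For every $(s,\beta,\kappa)$-system and every $\epsilon\in(0,1/2)$, Algorithm~\ref{alg} returns $x$ with $\|x-\hat x\|_2\le\epsilon$ with probability at least $0.99$. In expectation it reads $\tO(s)$ full rows and $\tO(\beta s^{3/2})$ further entries, hence
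\[
\tO\big(ns+\beta s^{3/2}\big)
\]
entries in total. Here $\tO$ hides fixed powers of $1/\kappa$ and $\log(n\beta/(\kappa\epsilon))$.
\end{theorem}

\begin{remark}\label{rem}
Stopping at twenty times this bound gives a worst-case bound with success probability at least $0.9$. The bound involves neither $m$, nor the smallest nonzero entry of $\hat x$, nor singular values of submatrices of $A$. If the direct trial is used in every phase, the same proof gives $\tO(ns+\beta s^2)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{upper}]
\textbf{Entries read in a phase.} Consider a phase that starts with $|\mathcal C|\le e^t$. By Lemma~\ref{test}(a), each drawn row deletes a fraction $p/2$ or more of $\mathcal A$ with conditional probability at least $p/(2\beta)$. By Lemma~\ref{halving}(i), this happens at most $1+2t/p$ times. The expected number of drawn rows is therefore at most
\begin{equation}\label{draws}
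\frac{2\beta}p\Big(1+\frac{2t}p\Big)=\tO(\beta t).
\end{equation}
In particular, the phase ends almost surely. Its tests read $\tO(\beta t\cdot s^{3/2}/t)=\tO(\beta s^{3/2})$ entries in expectation.

At most $1+t/\theta=\tO(s)$ accepted rows have $\cut(i)>\theta$. By Lemma~\ref{test}(b), the expected number of other accepted rows is at most $e^{-\Lambda^2}$ times \eqref{draws}, which is less than one.

\medskip\noindent\textbf{The invariant.} We claim that $|\mathcal C|\le e^t$ and $\operatorname{dist}(\hat x,\mathcal C)\le\delta$ before and after every phase. This holds initially, since $\binom ns(3/\delta_0)^s\le e^{t_0}$.

Let $x^\circ\in\mathcal C$ satisfy $\|x^\circ-\hat x\|_2\le\delta$. Every row has
\[
|\ip{a_i}{x^\circ}-b_i|\le\|x^\circ-\hat x\|_1\le\eta ,
\]
so no projection deletes $x^\circ$. It must leave $\mathcal A$ in a ball $B(y,\Delta)$ with $y\in\mathcal C'$, and then $\|y-\hat x\|_2\le2\Delta$. By Lemma~\ref{halving}(i), $|\mathcal C'|\le1+te^{t/4}\le e^{t/2}$ for $t\ge10$. This proves the claim.

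\medskip\noindent\textbf{The output.} There are at most $\log_2t_0\le2\Lambda$ phases. At the end, $|\mathcal C|\le e^{10}$ and
\[
\delta\le\delta_0(2e^{2\Lambda})^{2\Lambda}\le e^{-2\Lambda^2}<\kappa\epsilon/\sqrt{2s}.
\]
The candidate nearest to $\hat x$ passes the last step. By \eqref{sb}, a candidate at distance more than $\epsilon$ from $\hat x$ is rejected by each drawn row with probability at least $1/(8\beta)$. Some such candidate survives with probability at most $e^{10-\Lambda}\le0.01$. The last step reads $O(\beta s\Lambda)$ entries. Summing over the phases completes the proof.
\end{proof}

\section{Proof of the lower bound}

\begin{theorem}[Lower bound]\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $\log^2n\le s\le cn$, $\beta\ge1$, $\kappa=c/\sqrt{\log(n\beta)}$ and $m=\lceil C\beta s\log n\rceil$. Suppose that a randomized algorithm reads at most $T$ entries and, on every $m\times n$ $(s,\beta,\kappa)$-system, returns $x$ with $\|x-\hat x\|_2\le n^{-2}$ with probability at least $2/3$. Then
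\[
T\ge c\,\frac{ns+\beta s^{3/2}}{\log^2n}.
\]
\end{theorem}

\begin{remark}
For these parameters, Theorems~\ref{upper} and~\ref{lower} differ by a power of $\log(n\beta)$. In both hard instances, the rows in $G$ have independent and identically distributed entries.
\end{remark}

We prove the two terms separately. Taking $c$ small makes $n$ and $s$ large. Each instance is random, so we may assume that the algorithm is deterministic, never repeats a read, and makes at most $T$ reads on every input. In each case we show that it succeeds with probability at most $0.1$, while the instance is an $(s,\beta,\kappa)$-system with probability at least $0.9$.

\subsection{The cost of finding rows}

We show that $T\ge c\beta s^{3/2}/\log^{3/2}n$ for $\beta\ge4$. For $\beta<4$, the theorem follows from Section~\ref{cols} alone.

\medskip\noindent\textbf{The instance.} Let $d\in(s/6,s/3]$ be a power of two, and let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Call the first $2d$ columns \emph{signal} columns and the next $d$ \emph{mask} columns.

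Each row is independently \emph{good} with probability $2/\beta$, and is a \emph{decoy} otherwise. A good row is standard normal. A decoy has signal part $(g,Hg)$ with $g\sim N(0,I_d)$, and independent standard normal entries elsewhere. The signal part of every decoy is orthogonal to the $d$-dimensional space $V=\{(-H^\top y,y):y\in\mathbb R^d\}$.

Let $w$ be an independent centered Gaussian vector in $V$, with variance $1/d$ in each direction. For a small constant $c_1$, put
\[
\hat x=\Big(\rho w,\ \frac{\mathbf 1}{2\sqrt d},\ 0\Big),\qquad\rho=\frac{c_1}{s\log n}.
\]
Then $b_i=z_i+(2\sqrt d)^{-1}\sum_{j\in\mathrm{mask}}a_{ij}$, where $z_i=\rho\ip{a_i^{\rm sig}}w$ vanishes on decoys. Divide $A$ and $b$ by a large multiple of $\sqrt{\log(n\beta)}$. By Gaussian tail bounds, Chernoff's bound and Remark~\ref{random}, the result is an $(s,\beta,\kappa)$-system with probability at least $0.9$. We work with the unscaled system.

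Let $k=\lfloor c_1\sqrt d/\log^{3/2}n\rfloor$. A row is \emph{opened} when the algorithm asks for a $(k+1)$st entry of it, and we then reveal the whole row. At most $T/(k+1)$ rows are opened.

\medskip\noindent\textbf{Masking the right-hand side.} Given $b$, $w$ and the other entries, the mask entries of a row are exchangeable. We may therefore assume that they are read from left to right. Given $w$, the non-mask entries and the first $k$ mask entries, $b_i$ is normal with variance at least $1/8$, and $z_i$ is a summand of its mean.

Modify the model by dropping $z_i$ from this mean. Then draw the last $d-k$ mask entries from their original conditional law given $b_i$, $z_i$ and the first $k$. The total variation distance between the two models is at most
\[
2\sum_i\E|z_i|\le4m\rho/\beta\le0.01 .
\]
In the modified model, $b$ and the first $k$ mask entries of all rows are jointly independent of $w$, the row types and the non-mask entries. The algorithm learns about $w$ only through the values $z_i$ of opened good rows.

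\medskip\noindent\textbf{Few good rows are opened.} The following estimate is a form of the Gaussian distinguishing bound of \cite{AA}. A decoy has covariance $I+E$, where $E$ has zero diagonal and entries at most $d^{-1/2}$ in absolute value. Consider $k$ adaptive reads of one row, at positions $K=(j_1,\dots,j_k)$ and with answers $y$. Since $\|E_{KK}\|\le k/\sqrt d\le1/2$ and $\operatorname{tr}E_{KK}=0$, the log-likelihood ratio of good to decoy is
\[
\tfrac12y^\top\big((I+E_{KK})^{-1}-I\big)y+\tfrac12\log\det(I+E_{KK})
\le-\tfrac12y^\top E_{KK}y+\|E_{KK}y\|_2^2 .
\]
For a good row, $y^\top E_{KK}y$ is a sum of martingale differences and has mean zero. For each fixed $j$, the martingale $\sum_lE_{jj_l}y_l$ is subgaussian with variance proxy $k/d$. Hence
\[
\E\|E_{KK}y\|_2^2\le k\,\E\max_j\Big(\sum_lE_{jj_l}y_l\Big)^2\le\frac{Ck^2\log n}d .
\]
By Pinsker's inequality, the two laws of the answers are within total variation distance $\tau=Cc_1/\log n$.

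Apply this to row $i$ in the modified model. Condition on $w$, $b$, the other rows and the first $k$ mask entries of row $i$, which are jointly independent of its type and its non-mask entries. We obtain
\[
\Prob(i\text{ opened}\mid\text{good})\le\Prob(i\text{ opened}\mid\text{decoy})+\tau\le2\,\Prob(i\text{ opened})+\tau .
\]
The expected number of opened good rows is thus at most
\[
\frac{4T}{\beta(k+1)}+\frac{2m\tau}\beta .
\]
If $c_1$ is small and $T\le\beta d(k+1)/800$, this is at most $d/100$. With probability at least $0.98$, the algorithm then makes at most $d/2$ adaptive linear measurements of $w$.

After $d/2$ such measurements, $w$ is conditionally Gaussian with variance $1/d$ in at least $d/2$ orthogonal directions. Any estimate is within $1/2$ of $w$ with probability at most $\Prob(\chi^2_{d/2}\le d/4)\le0.01$. Since $\rho/2\ge n^{-2}$, the algorithm succeeds in the original model with probability at most $0.04$. Therefore $T>\beta d(k+1)/800$, as required.

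\subsection{The cost of finding columns}\label{cols}

We show that $T\ge cns/\log^2n$.

\medskip\noindent\textbf{The instance.} Take $m_0=\lceil m/\beta\rceil=O(s\log n)$ rows of independent random signs, and let the other rows be zero. Fix $s$ disjoint blocks of $N=\lfloor n/s\rfloor$ columns. Let $S$ contain one independent uniform column from each block, and put $\hat x=\mathbf 1_S/\sqrt s$. By Remark~\ref{random}, this is an $(s,\beta,\kappa)$-system with probability at least $0.99$. The vector $y=\sqrt s\,b$ is independent of $S$. We ignore reads in the zero rows.

Put $h_0=\lfloor s/\log^2n\rfloor\ge1$. Just before the $(h_0+1)$st read in a column, we \emph{check} that column, that is, reveal whether it lies in $S$. At the end we also check those of the $s$ largest coordinates of the output that are still unchecked. There are at most $T'=\lfloor T/h_0\rfloor+s$ checks. Stop as soon as $s'=\lceil s/2\rceil$ checks are positive, and call this event $\mathcal E$.

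Success implies $\mathcal E$. Indeed, if $\mathcal E$ fails, there are at least $s/2$ disjoint pairs $j\in S$, $j'\notin S$ with $x_{j'}\ge x_j$. Each contributes at least $1/(2s)$ to $\|x-\hat x\|_2^2$.

A read in a column of $S$ is \emph{late} if that column has been checked, and \emph{early} otherwise. Let $l_i$ be the number of early reads in row $i$. Then $\sum_il_i\le h_0s$, and every row has at most $s/2$ late reads.

\medskip\noindent\textbf{A reference law.} Let $P$ be the joint law of $S$, $y$ and the stopped transcript. Define $P'$ by keeping the law of $(S,y)$, answering checks truthfully, and changing the answers to reads. A late read in row $i$ is a sign whose mean is the point of $[-1/2,1/2]$ nearest to
\[
\tilde\vartheta=\frac{y_i-(\text{sum of previous late answers in row }i)}{s-(\text{number of previous late reads in row }i)}.
\]
Every other read is a fair sign.

Under $P'$, the transcript depends on $S$ only through the checks. Fix all other randomness. The positions of the positive answers in the sequence of checks then determine the columns found. Hence
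\begin{equation}\label{null}
P'(\mathcal E)\le\binom{T'}{s'}N^{-s'}\le(4eT'/n)^{s'} .
\end{equation}

\medskip\noindent\textbf{The divergence.} We claim that $\KL(P\|P')\le Cs$. By exchangeability, $P$ can be generated from independent signs $\xi_{i1},\dots,\xi_{is}$ with sum $y_i$, which answer the reads of row $i$ in $S$ in order. Given $S$, $y$ and the past, the $k$th such read has mean
\[
\vartheta_{ik}=\frac{\xi_{ik}+\dots+\xi_{is}}{s-k+1}.
\]
Put $\Gamma=\max_{i,k}(s-k+1)\vartheta_{ik}^2\ge1$ and $L=1+\log s$. Hoeffding's inequality gives $\E\Gamma\le C\log n$, and every row satisfies $\sum_k\vartheta_{ik}^2\le\Gamma L$.

The divergence between signs with means $\vartheta$ and $\vartheta'\in[-1/2,1/2]$ is at most $\frac43(\vartheta-\vartheta')^2$. The distance from $\vartheta$ to $[-1/2,1/2]$ is at most $\vartheta^2/2$. The chain rule therefore gives
\begin{equation}\label{chain}
\KL(P\|P')\le C\,\E\Big[\sum_{\rm early}\vartheta^2+\sum_{\rm late}\vartheta^4+\sum_{\rm late}(\vartheta-\tilde\vartheta)^2\Big].
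\end{equation}

Consider the first two sums in row $i$. If $l_i>s/4$, they total at most $\Gamma L\le4\Gamma Ll_i/s$. If $l_i\le s/4$, only indices $k\le3s/4$ occur. The first sum is then at most $4\Gamma l_i/s$. The second is at most $\sum_{k\le3s/4}\vartheta_{ik}^4$, which has mean at most $48/s$.

For the third sum, consider a late read in row $i$. Let $l$ and $v$ be the number and the sum of the previous early answers in that row. If $s''\ge s/2$ is the denominator of $\tilde\vartheta$, then $\vartheta-\tilde\vartheta=(l\vartheta-v)/s''$. Row $i$ thus contributes at most
\[
8\Gamma Ll_i/s+8\max v^2/s,
\]
where the maximum is over time. Write $v=\sum(\xi-\vartheta)+\sum\vartheta$, with both sums over early reads. The first is a martingale, and by Doob's inequality its maximal square has mean at most $4\E l_i$. The second is at most $\sum_{j\le l_i}\sqrt{\Gamma/j}\le2\sqrt{\Gamma l_i}$ in absolute value. Hence $\E\max v^2\le16\,\E(\Gamma l_i)$.

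Inserting these bounds into \eqref{chain} and using $\sum_il_i\le h_0s$, we find
\[
\KL(P\|P')\le Ch_0L\,\E\Gamma+Cm_0/s\le Cs .
\]

\medskip\noindent\textbf{The success probability.} Suppose that $T\le c_2nh_0$ and $s\le c_2n$, so that $T'\le2c_2n$. The data processing inequality and \eqref{null} give
\[
P(\mathcal E)\le\frac{\KL(P\|P')+\log2}{\log(1/P'(\mathcal E))}\le\frac{C}{\log(1/(8ec_2))}\le0.1
\]
for a small absolute constant $c_2$. Therefore $T>c_2nh_0\ge c_2ns/(2\log^2n)$. This completes the proof of Theorem~\ref{lower}. \qed

\section{Conclusion}

For noiseless bounded systems with a hidden small-ball submatrix, we have shown that $\tO(ns+\beta s^{3/2})$ entries suffice for sparse recovery. For $\log^2n\le s\le cn$, this is optimal up to logarithms. A greedy rule can therefore recognize useful rows from far fewer entries than a residual evaluation needs. We do not know whether the same bound can be reached in polynomial time, with noise, or for every bounded restricted isometry.

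\end{document}
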